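# Minimum Cost Paths for Plug-in Hybrid Electric Vehicles: NP-Completeness and a Fully Polynomial Time Approximation Scheme with Unrestricted Revisits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity and the approximability of the minimum cost path problem for plug-in hybrid electric vehicles, whose NP-hardness was proved by Arslan, Yıldız and Karaşan. We use their model, in which lengths and prices are positive, consumption rates are constant and nodes may be revisited. Even on three nodes, every feasible trip can be exponentially long. We prove three results. (1) The problem has a fully polynomial time approximation scheme, which respects both capacities exactly and returns its trip in compressed form. (2) The problem is in NP with no bound on the number of revisits. (3) It is NP-hard already on a single road with no refueling station and two battery switching prices, whereas a one-way road with one switching price is polynomially solvable. The first two results also hold with partial charging, stopping costs, vehicle depreciation and quadratic battery degradation with nonnegative coefficients.

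**Keywords:** plug-in hybrid electric vehicles, minimum cost path, NP-completeness, approximation scheme, network flows, dynamic programming

## 1. Introduction

A plug-in hybrid electric vehicle (PHEV) can cover each mile with either electricity or gasoline. On a long trip it replenishes both at stations with different prices. Arslan et al. (2015) formalized the joint choice of route, purchases and driving modes as the minimum cost path problem for PHEVs (MCPP-PHEV). Their main theorem states that this problem is NP-complete. They also defined an extension with non-fuel costs (E-MCPP-PHEV), for which they gave a mixed integer program and two heuristics.

Their theorem leaves three questions open. First, it gives only weak NP-hardness, and the heuristics come with no approximation ratio. Second, the reduction uses both route choice and many different prices, so it does not show where the difficulty lies. Third, membership in NP is argued by checking a given solution, which presupposes a solution of polynomial length. The model allows non-simple paths, and the Appendix below gives instances in which every trip is exponentially long.

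With one energy source, the problem is polynomially solvable (Khuller et al. 2007), even when some arcs return energy to the vehicle (Dorfman et al. 2024). With two sources, Nejad et al. (2017) give a fully polynomial time approximation scheme (FPTAS) for minimizing gasoline use subject to a battery budget, a model without purchases. Chau et al. (2017) include station prices and both capacities, and solve their model in pseudo-polynomial time for a given bound on the number of stops.

The closest approximation results are due to Merting, Schwan and Strehler. Schwan and Strehler (2016) give an FPTAS for a hybrid vehicle with a bounded battery and an unbounded tank, under conditions that keep cycles out of optimal routes. They point out that this scheme loses its guarantee when cycles occur, because rounding errors accumulate. Merting et al. (2015) and Strehler et al. (2017) include charging stations, under assumptions on the charging functions or the cycles. These models describe the powertrain in more detail than ours, but only one replenishable resource is bounded. We know of no earlier FPTAS for the MCPP-PHEV, and of no proof that it is in NP when revisits are unrestricted.

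Our proofs use several known ideas. Cutting a trip where a resource is empty or full goes back to Khuller et al. (2007). Rounding costs while tracking the resource exactly is the method of Hassin (1992). A counter that loses whatever exceeds a ceiling is the weak upper bound model of Bouyer et al. (2008). Products of cycle powers, called linear path schemes, are standard for vector addition systems (Blondin et al. 2015), as is moving cycles to marked occurrences of transitions (e.g. Bizière et al. 2026). What we add is a proof that a shortest optimal walk can be rearranged in spite of the ceilings, a way to approximate a long cycle power with a single rounding error, and a bound on the number of distinct purchase amounts.

The contributions are as follows:

- We give an FPTAS for the MCPP-PHEV and the E-MCPP-PHEV on arbitrary directed networks with positive lengths and prices. It needs no extra capacity and no condition on cycles, and its output is a compressed trip (Theorem 3).

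- We show that both problems are in NP, and hence NP-complete, with unrestricted revisits (Theorem 2).

- We show that the MCPP-PHEV is NP-hard on a line with two prices and on an acyclic network with one price (Theorem 1). On a one-way line, one switching price gives a polynomial problem (Proposition 2).

## 2. Minimum Cost Path Problem for PHEVs (MCPP-PHEV)

We measure electricity and gasoline by the distance they can cover, counted above their minimum permitted levels. Since consumption rates are constant, this is only a change of units in the model of Arslan et al. (2015). All data are rational and written in binary. After rescaling distance and money, we assume that they are integers. Amounts bought and consumed may be real.

**Definition 1.** A *vehicle* has a battery capacity $E\ge 0$ and a tank capacity $G\ge0$. A *network* is a directed graph $(N,A)$ with $n$ nodes and positive arc lengths. Its shortest path distances are $d(v,v')$. A node may offer the *services* of refueling and battery switching, each at a positive unit price that depends on the node.

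**Definition 2.** A *state* is a triple $(v,e,g)$ with $v\in N$, $0\le e\le E$ and $0\le g\le G$. It *dominates* $(v,e',g')$ if $e\ge e'$ and $g\ge g'$. There are two kinds of *moves* between states.

- A *drive* from $v$ to $v'\ne v$ lowers $e$ and $g$ by nonnegative amounts whose sum is $d(v,v')$.
- A *stop* at $v$ uses a nonempty set of the services at $v$ and makes one nonnegative *purchase* from each. Refueling adds the purchase to $g$. Switching adds it to $e$ and must leave $e=E$.

A purchase costs its amount times the unit price.

**Definition 3.** Given an initial state $(s,e_s,g_s)$ and a target state $(t,e_t,g_t)$, a *trip* is a finite sequence of moves from the initial state to a state that dominates the target. Nodes may be repeated. The MCPP-PHEV asks for a trip of minimum cost. Its decision version is:

INSTANCE: A vehicle, a network, initial and target states, and a number $C$.

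QUESTION: Is there a trip of cost at most $C$?

We exclude the trivial case in which the initial state dominates the target. To require the target levels on arrival, before any purchase at $t$, take as destination a copy of $t$ with the same entering arcs and no services.

**Proposition 1.** *Suppose that a sequence of moves leads from state $\omega$ to state $\omega'$. From any state dominating $\omega$, the same drives and stops, with no larger purchases, lead to a state dominating $\omega'$.*

*Proof.* Use the same consumption on each drive. At each purchase, buy just enough to reach the level attained by the original purchase, or nothing if that level is already met. ∎

In particular, nothing is lost by letting drives follow shortest paths.

### 2.1. NP-Completeness

We reduce from SUBSET SUM, which is NP-complete (Garey and Johnson 1979):

INSTANCE: Positive integers $\lambda_1,\dots,\lambda_k$ with sum $\Lambda$, and a positive integer $W\le\Lambda$.

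QUESTION: Is there a set $S$ with $\lambda(S):=\sum_{i\in S}\lambda_i=W$?

**Theorem 1.** *The MCPP-PHEV is NP-complete in each of the following cases.*

*(a) The network is a line, either one-way or two-way, there is no refueling station, and every switching price is 1 or 2.*

*(b) The network is acyclic, there is no switching station, and every node sells gasoline at price 1.*

*Proof.* Membership in NP follows from Theorem 2 below. In both reductions the target levels are zero.

(a) Let $E=2\max_i\lambda_i$, $e_s=0$ and $G=g_s=W$. The nodes are, in order,
$$s=v_1,\ v_1',\ v_2,\ v_2',\ \dots,\ v_k,\ v_k',\ v_{k+1},\ t .$$
The road $v_iv_i'$ has length $2\lambda_i$, the road $v_i'v_{i+1}$ has length $E-\lambda_i$, and the last road has length $E$. The total length is $D=(k+1)E+\Lambda$. Switching has price 1 at each $v_i$ and price 2 at each $v_i'$. Put
$$C=(D-W)+2(\Lambda-W).$$

Suppose that $\lambda(S)=W$. Switch at every $v_i$, and at $v_i'$ for $i\notin S$. For $i\in S$, use $\lambda_i$ units of gasoline between $v_i$ and $v_{i+1}$. Use electricity otherwise. This trip ends with an empty battery, so it buys $D-W$ units, of which $2(\Lambda-W)$ have price 2. Its cost is $C$.

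Conversely, consider any trip. Let passage $i$ end at the first arrival at $v_{i+1}$ and begin at the last earlier departure from $v_i$. It follows $v_i,v_i',v_{i+1}$, and different passages do not overlap. Let $\gamma_i$ be the gasoline used on passage $i$, so that $\sum_i\gamma_i\le W$. Let $S$ index the passages with no switch at $v_i'$.

For $i\in S$ we have $\gamma_i\ge\lambda_i$, and hence $\lambda(S)\le W$. For $i\notin S$, the switch at $v_i'$ buys at least $2\lambda_i-\gamma_i$. The amount bought at price 2 is therefore at least
$$2(\Lambda-\lambda(S))-(W-\lambda(S))=2\Lambda-W-\lambda(S).$$
At least $D-W$ units are bought in all, so the cost is at least $C+W-\lambda(S)$. A cost of at most $C$ forces $\lambda(S)=W$.

(b) Let $G=2\max_i\lambda_i$, $g_s=0$ and $E=e_s=W$, with $s=v_1$ and $t=v_{k+1}$. Join $v_i$ to $v_{i+1}$ by a direct arc of length $G+\lambda_i$, and also by two arcs through $v_i'$, each of length $G/2+\lambda_i$.

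A trip that takes the direct arcs for $i\in S$ uses at least $\lambda(S)$ units of electricity, so $\lambda(S)\le W$. Its cost is at least $kG+2\Lambda-\lambda(S)-W$. If $\lambda(S)=W$, this bound is attained by using exactly $\lambda_i$ units of electricity on each direct arc taken. Thus a cost of at most $kG+2\Lambda-2W$ is possible exactly for YES instances. ∎

**Proposition 2.** *On a one-way line with a single switching price and arbitrary gasoline prices, the MCPP-PHEV is solvable in polynomial time.*

*Proof.* If the last switch is at $v$, the electricity bought equals $E-e_s$ plus the electricity consumed before $v$. Switching also at all earlier stations, with unchanged consumption, preserves feasibility and this total. Hence at most $n+1$ sets of switches need to be tried. For each of them, the remaining problem is a linear program. ∎

### 2.2. Extensions

The E-MCPP-PHEV of Arslan et al. (2015) adds three costs. Each unit of distance incurs a **depreciation cost** $c^{dep}\ge0$. Each stop incurs a **stopping cost** $c^{st}\ge0$. Each switch incurs a **degradation cost**, which is a nonnegative linear combination of the depth of discharge and its square.

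We also allow a third service, **charging**, which adds any amount to $e$ within the capacity at a positive unit price. If a stop includes both charging and switching, charging comes first. From now on, E-MCPP-PHEV refers to this slightly more general problem.

There are thus at most $3n$ services, and buying an amount $a$ from service $j$ costs
$$f_j(a)=c_ja+\kappa_ja^2,\qquad c_j\ge1,\quad \kappa_j\ge0, \tag{1}$$
where $\kappa_j=0$ unless $j$ is a switching service. The MCPP-PHEV is a special case, so the next two theorems apply to it as well.

**Theorem 2.** *The decision version of the E-MCPP-PHEV, with no bound on the number of revisits, is in NP. It is therefore NP-complete.*

**Theorem 3.** *Given an E-MCPP-PHEV instance and a rational $\epsilon\in(0,1]$, one can, in time polynomial in the input size and $1/\epsilon$, either determine that no trip exists or compute a compressed description of a trip whose cost is at most $1+\epsilon$ times the minimum. The trip meets all capacity and target constraints exactly. Its moves can be listed from the description in polynomial time per move.*

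## 3. Solution Techniques

We first cut a trip into short segments, between which only one of the two levels has to be recorded. This gives a path problem with a single counter. We then show that this problem has optimal walks with short descriptions, and derive Theorems 3 and 2 in turn.

### 3.1. Network Flow Model

An *itinerary* is a sequence of moves with the amounts omitted. For an itinerary with $L$ moves, we build a flow network on a root, an electricity vertex and a gasoline vertex for each move, and one extra vertex for each drive.

- For $0\le i\le L$, the state after move $i$ has two *level arcs*, with bounds $[0,E]$ and $[0,G]$. They join the two vertices of move $i$ to the corresponding vertices of move $i+1$. The root stands in for moves $0$ and $L+1$. After a switch, the electricity arc is fixed at $E$.
- The extra vertex of a drive receives an arc with bounds $[0,\infty)$ from each of the other two vertices of that move. It sends to the root an arc fixed at the distance driven.
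- Each purchase has an arc with bounds $[0,\infty)$ from the root to the appropriate vertex of its stop.

The circulations in this network are exactly the executions of the itinerary, and they form a bounded polyhedron. For trips, we also fix the first two level arcs at $e_s,g_s$ and require the last two to carry at least $e_t,g_t$.

An arc is *free* if its flow lies strictly between its bounds. We use three standard facts (Ahuja et al. 1993).

- **(F1)** At an extreme circulation, the free arcs contain no undirected cycle.
- **(F2)** Suppose that the arc costs are convex and piecewise linear, and that all breakpoints and finite bounds are multiples of $1/K$. If the minimum cost is attained, it is attained by flows that are multiples of $1/K$.
- **(F3)** (Hoffman's theorem.) Suppose that no lower bound exceeds its upper bound. A circulation exists if and only if, for every vertex set, the lower bounds of the entering arcs sum to at most the upper bounds of the leaving arcs.

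**Definition 4.** A nonempty itinerary is *short* if its drives and stops alternate and it has at most three purchases. A *segmented trip* is a trip cut into *segments* with short itineraries, so that at each cut one designated level, the *pinned* level, equals zero or its capacity.

A short itinerary has at most four drives, so there are $O(n^5)$ of them. The *size* of a trip is its number of moves plus its number of purchases. A trip is *$C$-minimal* if it has the least size among trips of cost at most $C$.

**Lemma 1.** *A $C$-minimal trip has only positive purchases and at most $2(C+E+G)+1$ moves. If some trip costs at most $C$, then there is a segmented $C$-minimal trip.*

*Proof.* In a $C$-minimal trip all purchases are positive, since a zero purchase can be dropped, together with its stop if that becomes empty.

Drives and stops alternate. Indeed, two consecutive drives can be replaced by at most one drive that ends in a dominating state, after which Proposition 1 applies. Two consecutive stops can be merged, because refueling and charging have linear costs and no electricity can be bought right after a switch.

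By (1), at most $C$ units are bought, so the distance driven is at most $C+E+G$. Each drive has length at least 1, and the bound on the number of moves follows.

Now take a $C$-minimal trip and fix the flows on its switching purchase arcs. The cost is then an affine function of the circulation, so some extreme circulation costs at most $C$. It is again a $C$-minimal trip, and hence its refueling and charging arcs are free. Cut it at every intermediate state in which a level is zero or at capacity.

If one piece contained two refuelings, their purchase arcs and the gasoline level arcs between them would form a cycle of free arcs, contrary to (F1). The same argument excludes two chargings. A switch fills the battery and so ends its piece. Every piece is therefore short. ∎

By Lemma 1, only finitely many itineraries matter, so a feasible instance attains its minimum cost OPT. For a segmented trip $T$, let $\Phi(T)$ be the set of circulations that represent trips with its itinerary, with the pinned level arcs fixed at their values in $T$. All finite bounds of $\Phi(T)$ are integers. Every point of $\Phi(T)$ is a segmented trip of the same size as $T$.

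### 3.2. Graph Transformation

**Definition 5.** A *counter graph* is a directed multigraph with vertex set $Q$ and $m$ arcs, called *transitions*. A transition $\tau$ has a threshold $\ell_\tau\ge0$, a ceiling $u_\tau$, a weight $w_\tau$ and a cost $c_\tau\ge0$. It acts on a counter value by the nondecreasing map
$$F_\tau(x)=\begin{cases}\min\{x+w_\tau,\ u_\tau\}&\text{if }x\ge\ell_\tau,\\ -\infty&\text{otherwise.}\end{cases}$$
A step is *exact* if $x\ge \ell_\tau$ and $x+w_\tau\le u_\tau$. For a walk $\pi$, let $F_\pi$ be the composition of these maps, and let $w(\pi)$ and $c(\pi)$ be its total weight and cost. Given vertices $p_s,p_t$ and values $x_s,x_t\ge0$, a walk from $p_s$ to $p_t$ is *feasible* if $F_\pi(x_s)\ge x_t$.

All counter values along a feasible walk are nonnegative.

We now transform an E-MCPP-PHEV instance into a counter graph. An *anchor* is a node together with one prescribed level, either $e\in\{0,E,e_s,e_t\}$ or $g\in\{0,G\}$. Let $Q$ be the set of the at most $6n$ anchors. For $p\in Q$, let $\mathrm{cap}(p)$ be the capacity of the other resource, and let $\langle p,x\rangle$ be the state in which that resource has level $x$. Put
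$$p_s=(s,\ e=e_s),\qquad x_s=g_s,\qquad p_t=(t,\ e=e_t),\qquad x_t=g_t .$$

A *menu* is a vector $z=(z_1,\dots,z_M)\ge0$. A *candidate* $\tau$ consists of two anchors $p,q$, a short itinerary from the node of $p$ to the node of $q$, and a menu index for each purchase. The indexed entry of $z$ is the *limit* of that purchase. There are $O(n^5(M+1)^3)$ candidates.

Let $c_\tau(z)$ be the cost of the itinerary when every purchase is billed at its limit. Let $R_\tau(z)$ be the set of pairs $(x,y)\in[0,\mathrm{cap}(p)]\times[0,\mathrm{cap}(q)]$ for which the itinerary can be executed, within the limits, from a state dominated by $\langle p,x\rangle$ to a state dominating $\langle q,y\rangle$.

**Lemma 2.** *The condition $(x,y)\in R_\tau(z)$ is a system of $O(1)$ linear inequalities in $(x,y,z)$, with integer coefficients computable in polynomial time. For fixed $z$, either $R_\tau(z)$ is empty or*
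$$R_\tau(z)=\{(x,y):\ \ell_\tau\le x\le \mathrm{cap}(p),\ \ 0\le y\le\min\{x+w_\tau,\ u_\tau\}\}, \tag{2}$$
*where $\ell_\tau\ge0$ and $u_\tau\le\mathrm{cap}(q)$. If the entries of $z$ are multiples of $1/K$ for a positive integer $K$, then so are $\ell_\tau,u_\tau,w_\tau$.*

*Proof.* Take the flow network of the itinerary. Bound the first two level arcs above by the levels of $\langle p,x\rangle$, and the purchase arcs by their limits. Bound the last two level arcs below by the levels of $\langle q,y\rangle$, leaving unchanged an arc that is fixed at $E$. The network has constant size, so (F3) gives the system.

The variable $x$ occurs in just one upper bound, and $y$ in at most one lower bound. For fixed $z$, each inequality of (F3) therefore reads
$$0\le \theta,\qquad x\ge\theta,\qquad y\le\theta\qquad\text{or}\qquad y\le x+\theta$$
for a constant $\theta$. If one of the first kind fails, the set is empty. Otherwise add $x\ge0$, $y\le\mathrm{cap}(q)$ and $y\le x+\mathrm{cap}(q)$, and keep the tightest inequality of each remaining kind. ∎

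Let $\mathcal D(z)$ be the counter graph whose transitions are the candidates with nonempty $R_\tau(z)$, with the data in (2) and the costs $c_\tau(z)$.

**Lemma 3.** *(a) A walk $\tau_1\cdots\tau_L$ from $p_s$ to $p_t$ in $\mathcal D(z)$ is feasible if and only if there are $x_0,\dots,x_L$ with $x_0=x_s$, $x_L\ge x_t$ and $(x_{i-1},x_i)\in R_{\tau_i}(z)$ for all $i$. A feasible walk yields a trip of no greater cost.*

*(b) Suppose that each purchase of a segmented trip is assigned a menu entry at least as large as its amount. Then $\mathcal D(z)$ has a feasible walk with one transition per segment. Its cost is that of the trip with every purchase billed at its assigned entry.*

*Proof.* (a) The counter values of a feasible walk satisfy (2). Conversely, given $x_0,\dots,x_L$, monotonicity shows that the counter value after step $i$ is at least $x_i$. By Proposition 1, the vehicle can execute the itineraries in order, within their limits, so that after step $i$ its state dominates $\langle q_i,x_i\rangle$, where $q_i$ is the head of $\tau_i$. The cost bound holds because every $f_j$ is nondecreasing.

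(b) At each cut, take the anchor given by the pinned level, and let $x_i$ be the other level. Use $(p_s,x_s)$ and $(p_t,x_t)$ at the two ends, and apply (a). ∎

### 3.3. Structure of Optimal Walks

Reordering a walk can violate thresholds or lose counter value at ceilings. The next proof shows that, between the first and last uses of the transitions, either event would reveal a shortcut.

**Lemma 4.** *For every feasible walk in a counter graph with real data, there is a feasible walk of no greater cost and no greater length that has the form*
$$\alpha_1^{k_1}\alpha_2^{k_2}\cdots\alpha_r^{k_r},\qquad r\le4m^2|Q|. \tag{3}$$
*Each factor is either a single transition, or a power of a cycle that has positive weight and at most $|Q|$ transitions. All steps in factors of the second kind are exact.*

*Proof.* Let $\pi=\tau_1\cdots\tau_L$ be a shortest feasible walk among those of no greater cost, and let $x_0,\dots,x_L$ be its counter values. We may assume that $L\ge1$. Then:

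(∗) If $\pi$ is at the same vertex after steps $i<j$, then $x_i<x_j$.

Otherwise steps $i+1,\dots,j$ could be deleted.

If step $i$ is not the last occurrence of its transition, then (∗) gives $x_i<u_{\tau_i}$, so the step is exact. Mark the first and the last occurrence of each transition. A *block* is a maximal run $\beta=\tau_{i+1}\cdots\tau_j$ of unmarked steps. Its steps are exact, so $x_j=x_i+w(\beta)$. Each of its transitions occurs both before and after it.

*Claim. Every walk $\sigma_1\cdots\sigma_h$ with the same endpoints and the same multiset of transitions as $\beta$ leads from $x_i$ to $x_j$ by exact steps.*

Put $y_a=x_i+w(\sigma_1\cdots\sigma_a)$, so that $y_0=x_i$ and $y_h=x_j$. Call an index $a$ *low* if $y_{a-1}<\ell_{\sigma_a}$, and *high* if $y_a>u_{\sigma_a}$. We must show that no index is low or high.

Suppose that $a$ is low, and let step $f$ be the first occurrence of $\sigma_a$ in $\pi$. That step is exact, so
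$$u_{\sigma_a}\ \ge\ x_f\ =\ x_{f-1}+w_{\sigma_a}\ \ge\ \ell_{\sigma_a}+w_{\sigma_a}\ >\ y_a. \tag{4}$$
In particular, a low index is not high.

Assume that some index is low or high. Let $b$ be the first high index, or $b=h$ if there is none. Let $a$ be the last low index with $a\le b$, or $a=0$ if there is none. Define a prefix $\pi_1$ and a suffix $\pi_2$ of $\pi$ as follows.

- If $a>0$, then $\pi_1$ ends with the first occurrence of $\sigma_a$. Otherwise $\pi_1=\tau_1\cdots\tau_i$.
- If $b$ is high, then $\pi_2$ begins just after the last occurrence of $\sigma_b$. Otherwise $\pi_2=\tau_{j+1}\cdots\tau_L$.

Consider the walk $\pi'=\pi_1\,\sigma_{a+1}\cdots\sigma_b\,\pi_2$. Its value after $\pi_1$ is at least $y_a$, by (4) when $a>0$. None of $a+1,\dots,b$ is low, and none of them except possibly $b$ is high. If $b$ is not high, then $\pi'$ enters $\pi_2$ with value at least $y_h=x_j$. If $b$ is high, then $a<b$ and $\pi'$ enters $\pi_2$ with value $u_{\sigma_b}$. In both cases this is at least the value with which $\pi$ enters $\pi_2$. Hence $\pi'$ is feasible.

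The three parts of $\pi'$ take their transitions from before, inside and after $\beta$. If $a>0$, a step of $\beta$ is omitted. If $b$ is high, the last occurrence of $\sigma_b$ is omitted. At least one of these holds, so $\pi'$ is shorter than $\pi$ and costs no more. This contradiction proves the claim.

We now reorder each block by the construction of Blondin et al. (2015, Lemma 4). Keep the first occurrence within $\beta$ of each of its transitions, and erase closed subwalks from the remaining stretches until they are paths. The resulting walk $\beta_0$ has at most $m|Q|$ steps and visits every vertex of $\beta$.

The erased transitions form an integer circulation. It decomposes into at most $m$ simple cycles with positive integer multiplicities. Insert each cycle, raised to its multiplicity, at a visit of $\beta_0$ to one of its vertices. This gives a reordering of $\beta$ with at most $2m|Q|$ factors.

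By the claim, all blocks can be replaced in this way, and their steps remain exact. The new walk is feasible and has the cost and length of $\pi$. It therefore satisfies (∗), so its cycles have positive weight. There are at most $2m$ marked steps and at most $2m-1$ blocks, which gives $r\le4m^2|Q|$. ∎

### 3.4. Dynamic Programming Based Approximation Scheme

Consider a counter graph with integer data, and put $H=\max\{1,x_s,\max_\tau u_\tau\}$. All values along a feasible walk lie in $[0,H]$. The next lemma approximates a whole cycle power with one rounding error.

**Lemma 5.** *Let $p\in Q$, let $x\in[0,H]$, $k\ge1$ and $b\ge0$ be integers, and let $\delta>0$ be rational. In time polynomial in $b$ and the binary size of the data, one can find an integer $y\in[x,H]$ and a possibly empty closed walk $\alpha'$ at $p$, with at most $|Q|$ transitions, such that:*

*(i) $F_{(\alpha')^k}(x)\ge y$ and $k\,c(\alpha')\le(b+1)\delta$;*

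*(ii) $y\ge x^\circ+k\,w(\alpha)$ whenever $\alpha$ is a cycle at $p$ with at most $|Q|$ transitions, $w(\alpha)>0$, $k\,c(\alpha)\le b\delta$, and all steps of $\alpha^k$ are exact when started from an integer $x^\circ\le x$.*

*Proof.* Define rounded costs $\hat c_\tau=\lfloor k|Q|c_\tau/\delta\rfloor$. For an integer $y\in(x,H]$, put
$$\gamma=\lceil (y-x)/k\rceil,\qquad \Delta=y-x-\gamma\ge0 .$$
Lower every ceiling by $\Delta$. Say that $y$ *passes* if, in the lowered graph, some closed walk at $p$ with at most $|Q|$ transitions and rounded cost at most $b|Q|$ takes $x$ to at least $x+\gamma$.

The transition maps are monotone. Hence this can be decided by a dynamic program that stores the largest value for each vertex, number of steps and rounded cost.

Suppose that $y$ passes with witness $\alpha'$. Then $k|Q|c(\alpha')/\delta\le b|Q|+|Q|$, which is the cost bound in (i). For $0\le\theta\le\Delta$, adding $\theta$ to all values of the witness run respects the original thresholds and ceilings. Thus $F_{\alpha'}(x+\theta)\ge x+\theta+\gamma$. Since $x+\Delta+\gamma=y$, monotonicity gives
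$$F_{\alpha'}(x')\ge\min\{x'+\gamma,\ y\}\qquad\text{for all }x'\ge x .$$
After $k$ rounds the value is at least $\min\{x+k\gamma,y\}=y$. So (i) holds.

Next let $\alpha$ and $x^\circ$ be as in (ii), and write $w=w(\alpha)$ and $y^\circ=x^\circ+kw\le H$. We show that every integer $y\in(x,y^\circ]$ passes. Since $y-x\le kw$, we have $\gamma\le w$ and $\Delta\le(k-1)w$. The rounded cost of $\alpha$ is at most $b|Q|$.

In the last round of $\alpha^k$ from $x^\circ$, the values are those of the first round plus $(k-1)w$, and they respect the ceilings. Therefore the first round, shifted up by
$$\theta=\min\{x-x^\circ,\ (k-1)w-\Delta\}\ge0,$$
is exact in the lowered graph. It starts at a value of at most $x$ and ends at
$$x^\circ+w+\theta=\min\{x+w,\ y^\circ-\Delta\}\ \ge\ x+\gamma .$$
By monotonicity, $y$ passes.

Finally, regard $x$ as passing, with the empty walk, and $H+1$ as failing. Bisection finds a passing $y$ for which $y+1$ fails. This $y$ is at least every $y^\circ$ above, so (ii) holds. ∎

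**Proposition 3.** *Finding a minimum cost feasible walk in a counter graph with integer data has an FPTAS. The walk is returned as a product of polynomially many powers of walks with at most $|Q|$ transitions.*

*Proof.* Let $\eta\in(0,1]$ be the accuracy, and assume $m\ge1$. If a feasible walk exists, take an optimal one of the form (3) and call its cost $C^*$. Each round of a cycle raises the counter by at least 1, so every exponent is at most $H$. Hence $C^*\le C_{\max}:=4m^2|Q|^2H\max_\tau c_\tau$.

Split each exponent into distinct powers of two. After padding with empty pieces, the optimal walk consists of
$$P=4m^2|Q|\,(\lfloor\log_2H\rfloor+1)$$
pieces. Each is empty, a single transition, or an exact cycle power whose exponent is a power of two.

For each $\bar C\in\{1,2,4,\dots\}$ up to $2\max\{1,C_{\max}\}$, put
$$\delta=\frac{\eta \bar C}{4P},\qquad B=\lceil4P/\eta\rceil+P,$$
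and fill a table with entries $(i,q,b)$, where $0\le i\le P$, $q\in Q$ and $0\le b\le B$. A nonempty entry holds an integer $y\in[0,H]$ and a compressed walk $\pi$ from $p_s$ to $q$ such that
$$F_\pi(x_s)\ge y,\qquad c(\pi)\le(b+i)\delta . \tag{5}$$
Entry $(0,p_s,0)$ holds $x_s$ and the empty walk. An entry $(i,q,b)$ with value $y$ makes offers to entries $(i+1,q',b+b')$, with $b+b'\le B$, in three ways.

- Case 1: No step. It offers its own contents, with $q'=q$ and $b'=0$.
- Case 2: One transition. For each $\tau$ from $q$ to $q'$ with $F_\tau(y)\ge0$, it appends $\tau$ and offers the value $F_\tau(y)$, with $b'=\lceil c_\tau/\delta\rceil$.
- Case 3: A cycle power. For each power of two $k\le H$ and each $b'$, it applies Lemma 5 to $(q,y,k,b',\delta)$. It appends $(\alpha')^k$ and offers the value returned, with $q'=q$.

Each entry keeps an offer of largest value. All three cases preserve (5). Over all $\bar C$ and $b$, we return the cheapest walk held in an entry $(P,p_t,b)$ of value at least $x_t$. If there is none, we report infeasibility. Every returned walk is feasible, and the running time is polynomial in the input size and $1/\eta$.

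Consider the run in which $\bar C$ is the least power of two with $\bar C\ge\max\{1,C^*\}$. Let $b_i$ be the cost of the $i$th optimal piece divided by $\delta$ and rounded up. Then $\sum_ib_i\le C^*/\delta+P\le B$.

Let $q_i$ and $x_i$ be the vertex and value of the optimal walk after $i$ pieces. By induction, entry $(i,q_i,b_1+\dots+b_i)$ has value at least $x_i$. The induction step uses monotonicity in Case 2 and Lemma 5(ii) in Case 3. By (5), the returned walk costs at most
$$\Big(\sum_ib_i+P\Big)\delta\ \le\ C^*+\eta\bar C/2 .$$
If $C^*\ge1$, this is at most $(1+\eta)C^*$. If $C^*=0$, it is less than 1, so the integer cost is zero. ∎

*Proof of Theorem 3.* Put $\eta=\epsilon/8$ and $K=\max\{1,\lceil\max_j\kappa_j/\eta\rceil\}$. Define integers
$$\theta_0=0,\qquad \theta_{i+1}=\lfloor(1+\eta)(\theta_i+1)\rfloor,$$
up to the first one that is at least $K\max\{E,G\}$. Let the menu $z$ consist of the numbers $\theta_i/K$. Since $\theta_{i+1}+1>(1+\eta)(\theta_i+1)$, it has $O(\eta^{-1}\log(K(E+G)+2))$ entries. Every multiple $a$ of $1/K$ in $[0,\max\{E,G\}]$ has a menu entry in $[a,(1+\eta)a]$.

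Build $\mathcal D(z)$, multiply counter data by $K$ and costs by $K^2$ to make them integers, and apply Proposition 3. If there is no trip, then by Lemma 3(a) there is no feasible walk, and the algorithm says so.

Otherwise, Lemma 1 gives a segmented trip $T$ of cost OPT. Let $\tilde f_j$ be the linear interpolation of $f_j$ at the multiples of $1/K$. For $i/K\le a\le(i+1)/K$ with $i\ge0$,
$$0\le\tilde f_j(a)-f_j(a)=\kappa_j\Big(a-\frac iK\Big)\Big(\frac{i+1}K-a\Big)\le\frac{\kappa_ja}K\le\eta f_j(a).$$
Apply (F2) to $\Phi(T)$ with the costs $\tilde f_j$. This gives a segmented trip of cost at most $(1+\eta)\mathrm{OPT}$ whose purchases are multiples of $1/K$.

By (1), billing these purchases at the next menu entry raises the cost by a factor of at most $(1+\eta)^2$. By Lemma 3(b), $\mathcal D(z)$ has a feasible walk of cost at most $(1+\eta)^3\mathrm{OPT}$. The walk found therefore costs at most $(1+\eta)^4\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}$.

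Lemma 3(a) turns this walk into a trip of no greater cost. To list its moves, process the transitions in order, solve the constant-size flow problem of each, and apply Proposition 1. All levels can be kept at multiples of $1/K$, so each move takes polynomial time. ∎

### 3.5. Certificates of Polynomial Size

A certificate cannot afford to round purchases. We show instead that few distinct amounts are needed.

**Lemma 6.** *If some trip costs at most $C$, then there is a segmented $C$-minimal trip whose purchases take $O(n^6)$ distinct values.*

*Proof.* Let $T$ be a segmented $C$-minimal trip. Among the minimum cost points of $\Phi(T)$, choose one that minimizes the sum of the squares of the purchases. It is $C$-minimal, so all its purchase arcs are free. Each cut has at most one free level arc, because its pinned arc is fixed.

Delete the root, and call the connected components formed by the free arcs *clusters*. Call a segment *inner* if it is neither the first nor the last. The *pattern* of an inner segment records its itinerary, which of the arcs incident with its vertices are free, and the flows on the others. Those flows are $0$, $E$, $G$ or a distance determined by the itinerary. Hence there are $\Pi=O(n^5)$ patterns.

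*Step 1: At most $\Pi+1$ clusters meet more than one segment.* Call an inner segment *linked* if both of its cuts have a free level arc and these two arcs are connected by free arcs through vertices of the segment. Call it *broken* otherwise.

Suppose that two broken segments have the same pattern. In their common network, let $X$ be the set of segment vertices connected to the free entering level arc by free arcs within the segment. If there is no free entering level arc, let $X=\emptyset$. Give the free arcs incident with $X$ their flows from the earlier segment, and give all other arcs their flows from the later one.

Arcs that are not free have equal flows in the two segments, and no free arc joins $X$ to another vertex of the segment. So flow is conserved at every vertex of the segment. The new execution begins in the initial state of the earlier segment. It ends in the final state of the later one, because a free leaving level arc is not incident with $X$. Each of its purchases occurs in one of the two segments, so it costs no more than the two together.

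Substituting it for both segments and everything between them gives a smaller trip of no greater cost. This is impossible, so there are at most $\Pi$ broken segments.

A cluster that meets several segments contains the free arc of some cut. The free arcs at the two cuts of a linked segment lie in the same cluster. This proves Step 1.

*Step 2: Within a cluster, all purchases from the same service are equal.* Otherwise, shift a small amount from a larger purchase to a smaller one, restoring conservation along a path of free arcs in the cluster. By convexity the cost does not increase, and the sum of squares decreases. This contradicts our choice.

*Step 3: If a cluster lies within one inner segment, the pattern of that segment determines its purchases.* In another inner segment with the same pattern, the corresponding vertices also form a cluster. Replace the flows on the free arcs incident with the two clusters by their arcwise averages. The result lies in $\Phi(T)$ and costs no more. Its sum of squares is smaller unless corresponding purchases were already equal.

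By Steps 1 and 2, clusters that meet several segments contribute at most $3n(\Pi+1)$ values. By Step 3, clusters within one inner segment contribute at most $3\Pi$. The first and last segments contribute at most six more. ∎

*Proof of Theorem 2.* A certificate consists of a menu length $M$ and an expression $\alpha_1^{k_1}\cdots\alpha_r^{k_r}$ over the candidates of Section 3.2, with positive exponents in binary. It must describe a walk from $p_s$ to $p_t$, so $\alpha_i$ is closed whenever $k_i>1$. It specifies menu indices but not the menu itself.

For a walk $\alpha=\sigma_1\cdots\sigma_h$, write $X\xrightarrow{\alpha}X'$ for the constraints
$$y_0=X,\qquad y_h=X',\qquad (y_{j-1},y_j)\in R_{\sigma_j}(z)\quad(1\le j\le h),$$
with new variables $y_j$. By Lemma 2, they are linear in all variables, including $z$. Let $c(\alpha;z)=\sum_jc_{\sigma_j}(z)$. The verifier forms the program

$$\text{minimize}\quad \sum_{i=1}^r k_i\,c(\alpha_i;z) \tag{6}$$

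subject to

$$z\ge0,\qquad X_0=x_s,\qquad X_r\ge x_t, \tag{7}$$

$$X_i=X_{i-1}+k_i\gamma_i\qquad (1\le i\le r), \tag{8}$$

$$X_{i-1}\xrightarrow{\alpha_i}X_{i-1}+\gamma_i,\qquad X_i-\gamma_i\xrightarrow{\alpha_i}X_i\qquad(1\le i\le r). \tag{9}$$

This is a convex quadratic program with rational data and a nonnegative objective on its feasible set. Such a program can be solved exactly in polynomial time (Kozlov et al. 1980). The verifier accepts if it is feasible and its minimum is at most $C$.

Suppose that the verifier accepts. Constraints (9) describe the first and the last round of each factor. For $k_i>1$, take their convex combination with weight $j/(k_i-1)$ on the last round. This gives
$$X_{i-1}+j\gamma_i\xrightarrow{\alpha_i}X_{i-1}+(j+1)\gamma_i\qquad(0\le j<k_i).$$
For $k_i=1$ this is (9) itself. By Lemma 3(a), there is a trip of cost at most $C$.

Conversely, suppose that such a trip exists. Take the trip of Lemma 6, and let $z^\circ$ list its $O(n^6)$ purchase amounts. The graph $\mathcal D(z^\circ)$ has polynomially many transitions. By Lemmas 1 and 3(b), it has a feasible walk of cost at most $C$ and length at most $2(C+E+G)+1$.

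Lemma 4, which allows real data, turns this walk into an expression (3) with polynomially many factors. Its exponents are at most the length of the walk, so it is a certificate of polynomial size. Since its cycle steps are exact, $z^\circ$ and its counter values satisfy (7)–(9), with objective value at most $C$. The verifier accepts.

Thus the problem is in NP. It is NP-hard by the reductions in Section 2.1. ∎

## 4. Conclusion

With positive lengths and prices and unrestricted revisits, the MCPP-PHEV and its extension are NP-complete and have an FPTAS. The hardness does not depend on route choice, since deciding where to switch on a single road with two prices is already NP-hard. Exponentially long trips obstruct neither certification nor approximation, because optimal trips can be organized into polynomially many repeated cycles.

The running time of our scheme is a polynomial of high degree. We have not tried to reduce it, and we report no computational experiments. Our proofs also rely on there being two resources with constant consumption rates. They do not cover three energy sources, or efficiencies that vary from arc to arc.

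## Appendix. Non-Simple Paths

**Exponentially long trips.** Let $U\ge2$ be even and let $E=G=U$. The network has nodes $s,v,t$, a two-way road $sv$ of length $U-1$ and a two-way road $st$ of length $2U$. Node $s$ offers refueling and node $v$ offers switching. The initial and target levels are zero.

Each visit to a station raises $e+g$ by at most $U$, and each crossing of $sv$ lowers it by $U-1$. After $j$ crossings, the vehicle therefore departs with $e+g\le U+j$. The road $st$ requires $e+g=2U$, so at least $U$ crossings are needed.

This number suffices. Fill up at every visit, and on each crossing spend first the resource sold at the other end. The departure levels $(e,g)$ are then
$$(0,U),\ (U,1),\ (2,U),\ (U,3),\ \dots,\ (U,U),$$
the last of them at $s$.

The instance has size $O(\log U)$, yet every trip visits $v$ at least $U/2$ times. Hence the output in Theorem 3 has to be compressed. Also, making $n$ copies of every node, as suggested for the worst case in the appendix of the preprint of Arslan et al. (2015), does not capture all optimal trips.

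**Forbidding revisits.** Theorem 3 cannot hold for routes that must be simple paths of the road network, unless P = NP. It is NP-complete to decide whether a directed graph has a simple $s$–$t$ path through a given third node $v$ (Fortune et al. 1980). Give all arcs length 1, place the only refueling station at $v$, and set $E=0$, $G=2n+1$, $g_s=n$ and $g_t=n+1$. A simple $s$–$t$ route is then feasible exactly when it passes through $v$.
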